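\documentclass[leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{WHEN NOISY PROBABILITIES MUST BE SAMPLES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what form noisy probabilities can take if they are coherent and remain unbiased as evidence arrives. The evidence is any finite part of an infinite exchangeable sequence of binary cues, whose frequency has a prior on $(0,1)$ that is neither a point mass nor a beta distribution. Sequential analysis of two hypotheses is an example. We prove that a gambler's errors have mean zero, given her earlier odds on the cues revealed, if and only if her belief is a mixture of the true distribution and a weighted independent sample from it, with mirror images of the sample allowed when the prior is symmetric. If we ask only that the updated consensus of any number of independent copies of the gambler be unbiased, noise still requires point masses. For an asymmetric prior, its variance is then $c\,p(1-p)$ on every event of probability $p$, and the single constant $c$ fixes the linear trend of the favorite-longshot wedge when $p$ is uniformly distributed. The excluded priors are exactly those under which either requirement can be met by noise without point masses.\\
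\textbf{JEL-codes:} C11, D81, D83, D87.
\end{abstract}

\section{Introduction}

People who are shown the same evidence twice seldom judge it the same way. The nervous system is noisy (Faisal, Selen and Wolpert, 2008), even where it appears to add up weights of evidence in the manner of sequential analysis (Gold and Shadlen, 2002). Nash (2018) drew the economic conclusion. If a degree of belief is a random variable, then odds that match beliefs are unfair, and gamblers who wish to keep playing must adopt a favorite-longshot bias.

That argument combines three ideas: each draw of a gambler's probabilities is coherent, the probabilities respond to accumulating evidence, and they are right on average. To calculate fair odds, Nash added that the noise is uniform. For one event and one body of evidence, such a choice is harmless. A gambler, however, holds beliefs about many events, and the evidence could turn out in many ways. Her conditional probabilities are ratios, and a ratio of unbiased quantities is usually biased. It is therefore unclear which kinds of noise allow the three ideas to hold together.

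One kind certainly does. The gambler can imagine some complete courses of events, drawn from the true distribution, and discard those that the evidence contradicts. Psychologists have proposed on empirical grounds that people do something similar (Vul and Pashler, 2008; Sanborn and Chater, 2016).

The purpose of this paper is to prove a converse. We work in de Finetti's (1937) model of learning from an unlimited supply of exchangeable binary cues, and we suppose that the prior for their frequency lies on $(0,1)$ and is neither a point mass nor a beta distribution. If the gambler's errors after the evidence have mean zero whatever odds she previously gave on the cues revealed, then all her noise \textbf{must} come from an independent sample of imagined worlds. She is free only to choose the weights, to mix in the truth, and, when the prior is symmetric, to use the mirror images of her samples.

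Three further results follow. First, suppose we ask only that markets of independent copies of the gambler stay unbiased. Noise then still requires that some single, completely specified worlds receive positive probability, which rules out the familiar picture of mildly perturbed weights of evidence. Second, the two excluded families of priors are true exceptions, so that among priors that permit learning, those behind the rules of succession of Laplace and Johnson are the only ones to tolerate such noise without point masses. Third, for asymmetric priors outside those families, the variance of the noise is determined up to one constant, and we can derive the unfairness of matching odds without assuming any shape for the noise.

\section{The Betting Game}

Clara keeps a book on whether a young goalkeeper is a real talent. There is an endless archive of penalties he has faced, none of which she has watched. She will quote odds on his talent, on any of the penalties, and on any combination of these, and her quotes always add up. Had you asked on another morning, you would have received a different book.

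``But I am right on average,'' she says, ``and I stay right on average whichever recordings we watch.''

Her friend David proposes two tests.

``First, we find other people like you and average your books. We watch some recordings, strike out what they rule out, and see whether the common book is still right on average.''

``And second?''

``Second, I play against you alone. I name some recordings, and you give me your odds on every way they might turn out. We watch them. Then I decide whether to buy a contract on his talent, sell one, or walk away, and your updated book sets the price.''

Clara sees no danger. David will know how surprised she was, but the recordings will have settled everything he asked her about. Why should her old opinion of them tell him which way she now errs?

\section{Modelling the Game}

A \emph{world} is a sequence of cues $x\in\Omega=\{0,1\}^{\mathbb N}$, and an \emph{event} is a Borel set of worlds. Under $P_\theta$ the cues are independent and equal $1$ with probability $\theta$. The true distribution is
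\begin{equation}
P=\int P_\theta\,\nu(d\theta),
\end{equation}
where the prior $\nu$ is a probability measure on $(0,1)$. Notice that $P$ has no atoms. We call $\nu$ \emph{ordinary} if it is neither a point mass nor a beta distribution. Every prior on two points is ordinary, and gives the classical sequential analysis of two hypotheses.

We call $\nu$ \emph{symmetric} if it is invariant under $\theta\mapsto1-\theta$. In that case $P$ is invariant under the \emph{mirror} map $x\mapsto x^*$, which reverses every cue. A \emph{hypothesis} is an event determined by $\Theta(x)=\limsup_N (x_1+\dots+x_N)/N$.

\emph{Evidence} is an event $B=[e]=\{x:x_S=e\}$, where $S$ is a finite, possibly empty, set of cues. The posterior for $\Theta$ is then $\nu_e(d\theta)=P_\theta[e]\,\nu(d\theta)/P[e]$.

A \emph{noisy belief} is a random probability measure $Q$ on $\Omega$. Its marginal on the cues in $S$ is $Q_S$. Its error about an event $A$, given $B$, is
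\[
\Delta(A\mid B)=Q(A\mid B)-P(A\mid B).
\]
If $Q(B)=0$ the bet is called off, and we set the error to zero. We consider three requirements, each imposed for all events $A$ and all evidence $B=\{x_S=e\}$.

\begin{itemize}
\item $Q$ is \emph{unbiased} if $\E\,\Delta(A\mid B)=0$.
\item $Q$ is \emph{unbiased in crowds} if, for every $n\ge1$, the average $(Q_1+\dots+Q_n)/n$ of $n$ independent copies of $Q$ is unbiased.
\item $Q$ has \emph{unpredictable errors} if $\E[\Delta(A\mid B)\mid Q_S]=0$.
\end{itemize}

The second requirement is David's first test. The average is formed before the evidence and then updated, as it must be if the common book is to stay coherent. This is also how prices move in a market of Kelly bettors with equal initial bankrolls (Beygelzimer, Langford and Pennock, 2012). The third requirement, restricted to hypotheses $A$, is David's second test. Since $Q(B)$ is a function of $Q_S$, it can be written
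\begin{equation}\label{linear}
\E[Q(A\cap B)\mid Q_S]=P(A\mid B)\,Q(B).
\end{equation}

The following lemma shows that the third requirement implies the second.

\begin{lemma}\label{crowd}
$Q$ is unbiased in crowds if and only if $\E[\Delta(A\mid B)\mid Q(B)]=0$ for all events $A$ and all evidence $B$.
\end{lemma}

\begin{proof}
Put $M=Q(B)$ and $D=M\,\Delta(A\mid B)$, so that $|D|\le M$. The error of a crowd of $n$ is
\[
\frac{\sum_j D_j}{\sum_j M_j}=\int_0^\infty \Big(\sum_j D_j\Big)e^{-t\sum_j M_j}\,dt,
\]
with $0/0=0$. Its mean is $n\int_0^\infty g(t)L(t)^{n-1}dt$, where $g(t)=\E[De^{-tM}]$, $L(t)=\E e^{-tM}$, and $\int|g|\le1$. If $\E[D\mid M]=0$, then $g=0$ and all these means vanish.

Conversely, suppose $Q$ is unbiased in crowds. Empty evidence gives $\E M=P(B)>0$, so $L$ is strictly decreasing. The image of $g(t)\,dt$ under $L$ is a finite signed measure on $[0,1]$ whose moments all vanish. Hence $g=0$, and uniqueness of Laplace transforms gives $\E[D\mid M]=0$.
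\end{proof}

\section{The Baseline Solution}

We call $Q$ a \emph{sampler} if it has the same distribution as
\begin{equation}\label{sampler}
w_0P+\sum_{j\ge1}\big(w_j\,\delta_{Z_j}+w_j^*\,\delta_{Z_j^*}\big).
\end{equation}
Here the worlds $Z_1,Z_2,\dots$ are independent draws from $P$. The weights are non-negative random variables that sum to one and are jointly independent of the worlds. Unless $\nu$ is symmetric, all the mirror weights $w_j^*$ are zero.

The noiseless gambler is the case $w_0=1$. A gambler who imagines ten worlds and counts them equally is another case, and the Dirichlet process centered on $P$ is a third.

\begin{proposition}\label{easy}
For every prior, every sampler has unpredictable errors.
\end{proposition}

\begin{proof}
Condition on the weights and on the cues in $S$ of every $Z_j$. This determines $Q_S$. It also determines which of the worlds in \eqref{sampler} lie in $B$, and each of those that carries weight has conditional distribution $P(\cdot\mid B)$. Equation \eqref{linear} follows.
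\end{proof}

\section{The Necessity of Sampling}

Our main result is that, for an ordinary prior, the baseline solution is the only one. It is enough to test the gambler on hypotheses.

\begin{theorem}\label{main}
Let $\nu$ be ordinary. For a noisy belief $Q$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\E[\Delta(A\mid B)\mid Q_S]=0$ for every hypothesis $A$ and all evidence $B=\{x_S=e\}$.
\item[(b)] $Q$ has unpredictable errors.
\item[(c)] $Q$ is a sampler.
\end{enumerate}
\end{theorem}

Nothing is assumed about the form of $Q$. In particular, the gambler need not regard the cues as exchangeable, and her noise need not treat them alike.

David's first test is weaker, but it already ties all noise to point masses. Let
\begin{equation}
c=\E\sum_x Q\{x\}^2,\qquad c^*=\E\sum_x Q\{x\}\,Q\{x^*\}.
\end{equation}
Thus $c$ is the chance that two worlds drawn from the same book agree on every cue.

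\begin{theorem}\label{variance}
Let $\nu$ be ordinary and let $Q$ be unbiased in crowds. For every event $A$, with $p=P(A)$ and mirror image $A^*$,
\begin{equation}\label{varlaw}
\Var Q(A)=c\,p(1-p)+c^*\big(P(A\cap A^*)-p^2\big),
\end{equation}
and $c^*=0$ unless $\nu$ is symmetric. In particular, if $Q$ almost surely has no atoms, then $Q=P$ almost surely.
\end{theorem}

To see what this excludes, take two hypotheses, and suppose that the gambler's probability for the next cue always stays in a fixed interval $[\delta,1-\delta]$ with $\delta>0$. This is so if each such probability is perturbed by the uniform noise of Nash (2018) at any level $\epsilon<1$, or if its log-odds are perturbed by a bounded amount. Then $Q$ has no atoms. However the perturbations are centered or correlated, either they vanish or some crowd of such gamblers is biased.

The conclusion of Theorem \ref{main} does not follow from unbiasedness in crowds alone. Give four distinct positive weights to four worlds whose joint density relative to $P^{\otimes4}$ is one plus the sign of their lexicographic ordering. This belief is not a sampler, since its atoms, ranked by weight, always come in an even order. But in any partition of $\Omega$ into three cells, two of the worlds share a cell, and exchanging them reverses the sign. So $(Q(A\cap B),Q(B))$ is distributed as for a sampler, and Lemma \ref{crowd} applies.

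\subsection*{The Origin of the Necessity}

The proofs are in Appendices I and II, but the idea is simple. Draw two worlds from the gambler's book and tabulate how often their cues agree. The table describes the second world as a garbled copy of the first, so that their frequencies satisfy $\Theta'=u+\beta\Theta$. Either of David's tests forces the garbling $(u,\beta)$ to be independent of $\Theta$.

With two hypotheses, the garbling must therefore send both possible frequencies to possible frequencies. It can forget its input, copy it, or mirror it, but it cannot blur it. Two imagined worlds are accordingly unrelated, identical, or opposite. The work lies in extending this to all ordinary priors, from pairs to any number of worlds, and from long-run frequencies to individual cues.

\section{Escaping the Conclusion}

We now examine two ways in which a gambler might avoid point masses. The first changes the prior, and the second weakens the test.

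\subsection*{Candidate A: The Rule of Succession}

\begin{theorem}\label{exceptions}
For a prior $\nu$ on $(0,1)$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some atomless $Q$, not almost surely equal to $P$, has unpredictable errors.
\item[(b)] Some atomless $Q$, not almost surely equal to $P$, is unbiased in crowds.
\item[(c)] $\nu$ is a point mass or a beta distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{crowd} gives (a)$\Rightarrow$(b), and Theorem \ref{variance} gives (b)$\Rightarrow$(c).

If $\nu=\delta_\theta$, let $Q$ make the cues independent with probabilities $L_i$, where the $L_i$ are independent and uniform on a small interval centered at $\theta$. This belief is noisy and atomless. It satisfies \eqref{linear}, because $Q_S$ is independent of the $L_i$ outside $S$.

If $\nu$ is the beta distribution with parameters $\alpha_1,\alpha_0$, put $\alpha=\alpha_0+\alpha_1$ and use the urn scheme of Blackwell and MacQueen (1973) to sort the cues into groups. After $m$ cues, the next joins a given group of size $s$ with probability $s/(\alpha+m)$, and otherwise starts a new group. The resulting partition is exchangeable and has infinitely many groups. Given the partition, let $Q$ assign one value to each group, independently, the value being $1$ with probability $\alpha_1/\alpha$. Then $Q$ is atomless and $Q(x_1=x_2)$ is random.

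Draw a world $X$ from this $Q$. By exchangeability we may sort the cues in $S$ first. Given their groups and values, each further cue equals $1$ with probability $(\alpha_1+s)/(\alpha+m)$ when $s$ of the $m$ earlier cues do. This is the rule of succession of $P$, so the conditional distribution of $X$ is $P(\cdot\mid[X_S])$. As $Q_S$ is a function of the partition of $S$, equation \eqref{linear} follows.
\end{proof}

\subsection*{Candidate B: The Lone Gambler}

A gambler who need only be unbiased by herself can also avoid atoms, even with two hypotheses. Appendix III gives an example. That escape, however, depends on the evidence being a list of cues. It closes once any event may serve as evidence, and then there are no exceptional priors.

\begin{theorem}\label{lone}
Let $P$ be any atomless probability measure on $\Omega$. Suppose $\E\,\Delta(A\mid B)=0$ for all events $A$ and all events $B$ with $P(B)>0$. Then almost surely $Q$ is the sum of a multiple of $P$ and a purely atomic measure.
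\end{theorem}

The proof is in Appendix III.

\section{Fair Odds for Sampled Probabilities}

Let us return to the buyer and seller of Nash (2018). They hold independent copies of $Q$ and bet one dollar on an event of true probability $P_T\in(0,1)$ at odds $1/P_C$, where $P_C$ is the average of their two probabilities. The seller's expected margin is $1-\E[P_T/P_C]$, possibly $-\infty$. When the event is itself chosen at random, the wedge that must be added to $P_C$ to make the quoted odds fair is $\E[P_T\mid P_C]-P_C$.

\begin{corollary}
Let $\nu$ be ordinary and not symmetric. Let $Q$ be unbiased in crowds and not almost surely equal to $P$. Then $c>0$, and the following hold.
\begin{enumerate}
\item[(i)] On every event, the seller's expected margin is at most $-c\,(1-P_T)/2$.
\item[(ii)] If the event is chosen independently of the gamblers, with $P_T$ uniform on $(0,1)$, then the least-squares line of the wedge on $P_C$ is
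\[
\frac{c}{1+c}\Big(\frac12-P_C\Big).
\]
\item[(iii)] If $Q$ also has unpredictable errors, the seller's expected margin depends on the event only through $P_T$, and is strictly increasing in $P_T$ wherever it is finite.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{variance} gives $c>0$ and, for a fixed event, $\Var P_C=c\,P_T(1-P_T)/2$. Part (i) follows on taking expectations in
\[
\frac{P_T}{P_C}-1=\frac{P_T-P_C}{P_T}+\frac{(P_C-P_T)^2}{P_TP_C}
\]
and using $P_C\le1$. In (ii), $P_T$ and $P_C$ have mean $1/2$ and covariance $1/12$, while $P_C$ has variance $(1+c)/12$.

For (iii), the average of two independent samplers is a sampler. So $P_C(A)=w_0P(A)+\sum_jw_j1\{Z_j\in A\}$, whose distribution depends only on $P(A)$. Given $p<q$, choose $A\subset A'$ with these probabilities. Conditionally on the weights and on which $Z_j$ lie in $A'$, the ratio $P_C(A)/p$ has mean $P_C(A')/q$, and with positive probability it is not constant. Now apply Jensen's inequality to the reciprocal.
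\end{proof}

The fitted wedge raises the price of longshots and lowers that of favorites, as it does under uniform noise. Part (iii) differs from that model, in which the seller's margin is the same for all $P_T\le1/2$. A sampler's finite margin keeps worsening as the shot gets longer.

\section*{Discussion}

We began with the assumption that noisy probabilities are coherent and right on average, and asked that they remain so when evidence arrives and other people take an interest. For ordinary priors, the first of our tests determines the variance of the noise from its point masses, and the second determines its whole form up to the weights.

\subsection*{The Case for Sampling}

Sampling accounts of judgment usually postulate a sampling mechanism and compare its consequences with behavior (Vul and Pashler, 2008; Costello and Watts, 2014; Zhu, Sanborn and Chater, 2020). The binomial form $c\,p(1-p)$ is one familiar consequence. Our theorems run in the other direction, from a standard of accuracy to the distribution of beliefs. They do not show that people meet the standard. They show that a theory of noisy probabilities which meets it, in our setting, cannot choose its noise freely.

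It is also well known that averaging beliefs and updating them do not generally commute (Genest and Zidek, 1986). Theorem \ref{variance} describes what a population must be like for the two operations to agree on average in crowds of every size.

\subsection*{The Closest Mathematical Results}

Without mirror weights, the measures \eqref{sampler} are the species sampling models of Pitman (1996). They have been characterized by invariance in distribution under all transformations that preserve $P$ (Kallenberg, 2005), and by the form of their prediction rules (Hansen and Pitman, 2000). We assume neither, and we know of no earlier derivation from unbiased learning about a hypothesis.

The exceptional role of the beta distribution has several precedents. It is the prior with linear posterior means, a fact that goes back to Johnson (Zabell, 1982; see also Diaconis and Ylvisaker, 1979), and our proof passes through this fact. Geiger and Heckerman (1997) and Bobecka and Weso\l owski (2007) characterized Dirichlet tables by independence between margins and conditional probabilities, and Step 2 of Appendix I is a result of that type. El-Dakkak and Peccati (2008) found the same two exceptional families when they asked which exchangeable binary sequences admit Hoeffding decompositions.

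As for methods, the limiting table in Step 1 is an elementary form of the subsequence principle of Aldous (1977), and the use of orthogonal polynomials in Step 2 follows Lancaster (1975). The proof of Theorem \ref{lone} adapts the inversion of choice probabilities in Falmagne (1978).

\subsection*{The Limits of the Argument}

Our gambler holds one joint belief and updates it by conditioning. Someone who draws fresh noise for every question lies outside the model, and her answers need not be coherent with each other. Theorems \ref{main} to \ref{exceptions} concern exact unbiasedness and infinitely many exchangeable binary cues, and we give no error bounds for finitely many. Finally, for the exceptional priors we have shown that other solutions exist, but we have not classified them.

\appendix
\section*{Appendix I}

In this appendix we prove the result on which Theorems \ref{main} and \ref{variance} rest. Let $X^1,\dots,X^k$ be random worlds, and write $X_S=(X^1_S,\dots,X^k_S)$. Consider the condition
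\begin{equation}\label{N}
\Pr(X^a\in\cdot\mid X_S)=P(\cdot\mid[X^a_S])\quad\text{for every $a\le k$ and every finite $S$.}
\end{equation}

A \emph{pattern} is a partition of $\{1,\dots,k\}$ into blocks, in which the smallest member of each block is its \emph{leader} and every other member is marked as a copy or as a mirror. The \emph{law of a pattern} makes the leaders independent draws from $P$, and makes every other world equal to its leader or to the mirror image of its leader, as marked.

\begin{proposition}\label{rigid}
If $\nu$ is ordinary and \eqref{N} holds, then the distribution of $(X^1,\dots,X^k)$ is a mixture of laws of patterns. Mirrors occur only if $\nu$ is symmetric.
\end{proposition}

\subsection*{Step 1: A Limiting Table}

Let $\mu_N$ be the empirical distribution on $\{0,1\}^k$ of the columns $(X^1_i,\dots,X^k_i)$, $i\le N$. By compactness, $(X^1,\dots,X^k,\mu_N)$ converges in distribution along a subsequence. We denote the limit by $(X^1,\dots,X^k,\mu)$, since the distribution of the worlds is unchanged. Put $\Theta^a=\mu(z_a=1)$.

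Fix $a$, a finite set $S$, a value $w$ of $X_S$, columns $z^1,\dots,z^m\in\{0,1\}^k$, and $r\ge0$. Choose $m+r$ distinct indices outside $S$. Suppose that $X_S=w$ and that the columns at the first $m$ indices are $z^1,\dots,z^m$. By \eqref{N}, the conditional probability that $X^a$ equals $1$ at the other $r$ indices is $\int\theta^r\,\nu_e(d\theta)$, where $e=(w^a,z^1_a,\dots,z^m_a)$.

Now average over all choices of $m+r$ indices up to $N$. The fraction of choices that repeat an index or meet $S$ is $O(1/N)$, so in the limit
\[
\E\Big[1\{X_S=w\}\prod_l\mu(z^l)\,(\Theta^a)^r\Big]
=\E\Big[1\{X_S=w\}\prod_l\mu(z^l)\Big]\int\theta^r\,\nu_e(d\theta).
\]
Since moments determine measures on $[0,1]$,
\begin{equation}\label{prop}
\E\Big[1\{X_S=w\}\prod_l\mu(z^l);\ \Theta^a\in d\theta\Big]\ \propto\ \theta^{s}(1-\theta)^{m-s}\,\nu_{w^a}(d\theta),
\end{equation}
where $s=\sum_l z^l_a$. In particular, $\Theta^a$ has distribution $\nu$ and lies in $(0,1)$.

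Define the table of conditional probabilities $K^a$ by $K^a(z)=\mu(z)/\Theta^a$ if $z_a=1$, and $K^a(z)=\mu(z)/(1-\Theta^a)$ if $z_a=0$. Dividing \eqref{prop} by $\theta^s(1-\theta)^{m-s}$ replaces each $\mu(z^l)$ by $K^a(z^l)$ on the left, and leaves $\nu_{w^a}$ on the right. Polynomials in the bounded vector $K^a$ are dense in the continuous functions of it. Therefore
\begin{equation}\label{G}
\Pr(\Theta^a\in\cdot\mid X_S,K^a)=\nu_{X^a_S}.
\end{equation}
For empty $S$, this says that $\Theta^a$ is independent of $K^a$.

\subsection*{Step 2: Pairs}

We show that, almost surely, any two coordinates are independent, equal, or opposite under $\mu$. Take coordinates $1$ and $2$, and write $\Theta=\Theta^1$ and $\Theta'=\Theta^2$. Put
\[
u=\mu(z_2=1\mid z_1=0),\qquad \beta=\mu(z_2=1\mid z_1=1)-u,
\]
and define $u',\beta'$ with the coordinates exchanged. Then $\Theta'=u+\beta\Theta$ and $\Theta=u'+\beta'\Theta'$. By \eqref{G}, $\Theta$ is independent of $(u,\beta)$, and $\Theta'$ is independent of $(u',\beta')$.

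Both $\beta$ and $\beta'$ have the sign of the covariance of $z_1$ and $z_2$ under $\mu$. Each equals $1$ exactly when the coordinates are equal, and $-1$ exactly when they are opposite. Hence each of the events $\{0<\beta<1\}$, $\{-1<\beta<0\}$ and $\{\beta=-1\}$ coincides with the corresponding event for $\beta'$. Conditioning on one of them preserves both independence statements, and leaves $\Theta$ and $\Theta'$ with distribution $\nu$.

If $\{\beta=-1\}$ has positive probability, then $\Theta'=1-\Theta$ on that event, so $\nu$ is symmetric. Suppose now that one of the other two events has positive probability, and condition on it. We show that $\nu$ is a beta distribution, contrary to assumption.

\medskip\noindent\emph{The support of $\nu$ is infinite.} Otherwise, by independence, some map $\theta\mapsto u+\beta\theta$ with $0<|\beta|<1$ would send the finite support into itself. Being injective, it would be onto. But it shrinks the diameter, which is positive.

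\medskip\noindent\emph{The posterior mean is linear.} Let $\varphi_r$ be the orthonormal polynomial of degree $r$ in $L^2(\nu)$. The operators
\[
Tf(\theta)=\E[f(\Theta')\mid\Theta=\theta]=\E f(u+\beta\theta),\qquad T'f(\theta)=\E f(u'+\beta'\theta)
\]
are adjoint, and neither raises the degree of a polynomial. Thus $T\varphi_r$ has degree at most $r$ and is orthogonal to all lower degrees, and likewise for $T'$. Comparing leading coefficients and using adjointness,
\[
T\varphi_r=T'\varphi_r=\rho_r\varphi_r,\qquad \rho_r=\E\beta^r.
\]
As $\beta$ has constant sign and $0<|\beta|<1$, the numbers $|\rho_r|$ are strictly decreasing.

Fix $m\ge1$. For $y\in\{0,1\}^m$ put $\hat f(y)=\int f\,d\nu_y$, and let $Hf(\theta)=\sum_yP_\theta[y]\hat f(y)$. The operator $H$ is self-adjoint, because $\langle Hf,g\rangle=\sum_yP[y]\hat f(y)\hat g(y)$.

Given $\mu$, draw $m$ independent columns from it, and call their first two rows $Y$ and $Y'$. The row $Y'$ arises by passing $Y$ through the garbling $(u,\beta)$, which is independent of $(\Theta,Y)$. So the distribution of $\Theta$ given $(Y,Y')$ is $\nu_Y$. Similarly, that of $\Theta'$ is $\nu_{Y'}$. We can therefore compute one expectation in two ways:
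\begin{align*}
\E[\hat\varphi_1(Y)\hat\varphi_r(Y')]&=\E[\varphi_1(\Theta)\hat\varphi_r(Y')]=\E[\varphi_1(\Theta)\,H\varphi_r(\Theta')]=\rho_1\langle\varphi_1,H\varphi_r\rangle,\\
\E[\hat\varphi_1(Y)\hat\varphi_r(Y')]&=\E[\hat\varphi_1(Y)\varphi_r(\Theta')]=\E[H\varphi_1(\Theta)\,\varphi_r(\Theta')]=\rho_r\langle H\varphi_1,\varphi_r\rangle.
\end{align*}
Hence the polynomial $H\varphi_1$ is orthogonal to $\varphi_r$ for every $r\ge2$, and has degree at most one. Its coefficients in the Bernstein basis $\binom ms\theta^s(1-\theta)^{m-s}$ are the values of $\hat\varphi_1$. Those values must then be affine in $s$. Thus the posterior mean of $\theta$ after $s$ ones in $m$ cues has the form $t_m(s)=\lambda_m+\gamma_ms$.

\medskip\noindent\emph{The prior is beta.} Posterior means satisfy
\[
t_m(s)=t_m(s)\,t_{m+1}(s+1)+(1-t_m(s))\,t_{m+1}(s).
\]
Comparing coefficients gives $\gamma_{m+1}=\gamma_m/(1+\gamma_m)$ and $\lambda_{m+1}=\lambda_m/(1+\gamma_m)$. The starting values $\lambda_1$ and $\gamma_1>0$ depend only on the mean and variance of $\nu$. Since $\nu$ is a non-degenerate distribution on $(0,1)$, some beta distribution has that mean and variance. Its posterior means are affine, so they obey the same recursion and equal those of $\nu$. Finally, $\int\theta^{m+1}d\nu=t_m(m)\int\theta^md\nu$, so the two distributions have the same moments and coincide.

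\subsection*{Step 3: From Pairs to Blocks}

Call two coordinates \emph{linked} if they are equal or opposite under $\mu$. This defines a random pattern, with mirrors only if $\nu$ is symmetric. The pattern depends only on the support of $\mu$, which is also the support of every $K^a$. We may therefore condition on the pattern without disturbing \eqref{G}, and we do so for the rest of the proof.

By Step 2, the leaders are pairwise independent under $\mu$. We show by induction that they are mutually independent. Let $I$ be a set of leaders already known to be independent, and let $a$ be another leader. Write $K_0$ and $K_1$ for the distributions of $z_I$ given $z_a=0$ and $z_a=1$. Then
\[
(1-\Theta^a)K_0+\Theta^aK_1=\bigotimes_{b\in I}\mathrm{Bernoulli}(\Theta^b).
\]
Pairwise independence gives $\Theta^b=K_0(z_b=1)$. So $K_0$, $K_1$ and the right side are all functions of $K^a$. As $\Theta^a$ is independent of $K^a$ and is not constant, $K_0=K_1$ almost surely. Hence $z_a$ is independent of $z_I$.

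It follows that $K^a$ carries exactly the same information as the frequencies $\Theta^b$ of the leaders of the other blocks.

\subsection*{Step 4: From the Table to the Cues}

If $a$ and $b$ are linked, then $K^a=K^b$. Apply \eqref{G} to both, with $S=\{i\}$. When the coordinates are equal under $\mu$, we have $\Theta^a=\Theta^b$, so $\nu_{X^a_i}=\nu_{X^b_i}$. The two values of a cue give different posteriors, and hence $X^a_i=X^b_i$. When the coordinates are opposite, $\Theta^b=1-\Theta^a$ and $\nu$ is symmetric, and the same argument gives $X^b_i=1-X^a_i$. Thus every world is a copy or a mirror of its leader, as marked.

It remains to find the distribution of the $d$ leaders. By \eqref{G} and Step 3, the frequency of leader $a$ has distribution $\nu_{X_S^a}$ given $X_S$ and the frequencies of the other leaders. So these frequencies are independent given $X_S$. With $w$ now listing the leaders' cues, and with products taken over leaders,
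\[
\Pr\big(X_S=w,\ (\Theta^a)_a\in d\theta\big)=g_S(w)\prod_aP_{\theta_a}[w^a]\,\nu(d\theta_a),
\qquad g_S(w)=\frac{\Pr(X_S=w)}{\prod_aP[w^a]}.
\]
Add a cue $i$ to $S$ and sum over its values. For $\nu^{\otimes d}$-almost every $\theta$,
\[
\sum_{z\in\{0,1\}^d}g_{S\cup\{i\}}(w,z)\prod_a\theta_a^{z_a}(1-\theta_a)^{1-z_a}=g_S(w).
\]
The $2^d$ products sum to one, and they are linearly independent in $L^2(\nu^{\otimes d})$ because $\nu$ is not a point mass. Therefore $g_{S\cup\{i\}}(w,z)=g_S(w)$ for every $z$. Starting from $g_\emptyset=1$, we obtain $g_S=1$ for all $S$. Given the pattern, the leaders are independent draws from $P$, and Proposition \ref{rigid} is proved. \qed

\section*{Appendix II}

Here we deduce Theorems \ref{main} and \ref{variance}. Throughout, $X^1,X^2,\dots$ are drawn independently from $Q$, given $Q$.

\subsection*{Proof of Theorem \ref{main}}

Proposition \ref{easy} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate. Assume (a). We first verify \eqref{N} for every $k$.

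Multiply \eqref{linear}, for a hypothesis $A$ and $B=[w^a]$, by $\prod_{b\ne a}Q[w^b]$, which is a function of $Q_S$. Taking expectations gives
\[
\Pr(X_S=w,\ \Theta(X^a)\in d\theta)=\Pr(X_S=w)\,\nu_{w^a}(d\theta).
\]
Fix $S$ and $w$, and let $e$ extend $w^a$ to a finite set $R\supset S$. Apply the last identity to $R$ and sum over the cues of the other worlds in $R\setminus S$. This gives
\[
\Pr(X_S=w,\ X^a_R=e,\ \Theta(X^a)\in d\theta)=g(e)\,P_\theta[e]\,\nu(d\theta),
\]
where $g(e)=\Pr(X_S=w,X^a_R=e)/P[e]$. Extending $e$ by one cue and summing over its two values, we find $g(e)=(1-\theta)g(e0)+\theta g(e1)$ for $\nu$-almost every $\theta$. Hence $g(e0)=g(e1)=g(e)$, and so $g(e)=g(w^a)$ for every extension $e$. This is \eqref{N} for cylinder events, and therefore for all events.

Proposition \ref{rigid} now applies for every $k$. Because $P$ has no atoms, the pattern of $X^1,\dots,X^k$ can almost surely be read from the equalities and mirror relations among them. These finite patterns are the restrictions of one infinite pattern. Given the pattern of any number of draws, the leaders among them are independent draws from $P$. By the monotone class theorem, the same holds given the infinite pattern. List the leaders as $Z_1,Z_2,\dots$, adding independent draws from $P$ if there are only finitely many. This sequence has distribution $P^{\otimes\mathbb N}$ and is independent of the infinite pattern.

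Let $w_j$ and $w_j^*$ be the limiting frequencies of the copies and mirrors of the $j$th leader, and let them be zero for the added draws. They are functions of the pattern. By the law of large numbers, for each leader they equal $Q\{Z_j\}$ and $Q\{Z_j^*\}$. Every atom of $Q$ is eventually drawn, so the atomic part of $Q$ is the sum in \eqref{sampler}.

Let $Q_0$ be the atomless part of $Q$, and $w_0$ its mass. Almost surely, a draw is alone in its block exactly when it is neither an atom of $Q$ nor the mirror image of one. So the draws that are alone and lie in an event $A$ have limiting frequency $Q_0(A)$. Given the pattern, the lone draws are independent with distribution $P$, so that frequency also equals $w_0P(A)$. Letting $A$ run over the countably many cylinders gives $Q_0=w_0P$. Thus $Q$ is a sampler. \qed

\subsection*{Proof of Theorem \ref{variance}}

Since $\E Q=P$, each $X^a$ has distribution $P$. For finite $R$, put $q_R(x)=\Pr(X^2_R=X^1_R\mid X^1=x)$. For $B=\{x_R=e\}$ and any event $A$, Lemma \ref{crowd} gives
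\[
\int_{A\cap B}q_R\,dP=\E[Q(A\cap B)\,Q(B)]=P(A\mid B)\,\E[Q(B)^2].
\]
So $q_R$ is almost surely constant on each such $B$, and depends only on $x_R$.

Now fix a finite $S$. By inclusion and exclusion over $R\subset S$, the conditional distribution, given $X^1$, of the set of cues in $S$ on which the two worlds agree depends only on $X^1_S$. As the cues are binary, this set and $X^1_S$ determine $X^2_S$. Hence $X^2_S$ and $X^1$ are independent given $X^1_S$. The same holds with the worlds exchanged, which is \eqref{N} for $k=2$.

By Proposition \ref{rigid}, the distribution of $(X^1,X^2)$ is a mixture of those of $(Z,Z)$, $(Z,Z^*)$ and $(Z,Z')$, where $Z$ and $Z'$ are independent draws from $P$. The second case occurs only for symmetric $\nu$. As $P$ has no atoms, the first two cases have probabilities $\Pr(X^2=X^1)=c$ and $\Pr(X^2=(X^1)^*)=c^*$. Therefore
\[
\E[Q(A)^2]=c\,p+c^*P(A\cap A^*)+(1-c-c^*)\,p^2,
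\]
which is \eqref{varlaw}. If $Q$ has no atoms, then $c=c^*=0$, and $Q$ almost surely agrees with $P$ on every cylinder. \qed

\section*{Appendix III}

This appendix concerns the lone gambler.

\subsection*{An Unbiased Belief without Atoms}

Let $\nu$ have two points. For each of these values $\theta$ we construct a random number $L\in[0,1]$ such that
\[
\E L=\theta,\qquad \E\sqrt L=\kappa\theta,\qquad \E\sqrt{1-L}=\kappa(1-\theta),
\]
with a common $\kappa>1$. Put $h(\ell)=\sqrt\ell-\ell$. The ratio $h(\ell)/h(1-\ell)$ runs continuously from $\infty$ to $0$ on $(0,1)$, so it equals $\theta/(1-\theta)$ at some $\ell$. Let $L=\ell$ with probability $q=(\kappa-1)\theta/h(\ell)$, let $L=1$ with probability $\theta-q\ell$, and let $L=0$ otherwise. For $\kappa$ close to $1$ these are valid probabilities, and the three equations hold.

Draw $\theta$ from $\nu$, then independent copies $L_i$ of the corresponding $L$, and put $F=\bigotimes_i\mathrm{Bernoulli}(L_i)$. Infinitely many $L_i$ equal $\ell$, so $F$ has no atoms. Attach independent copies $F_j$ of $F$ to the points $t_j$ of a Poisson process with intensity $t^{-3/2}dt$ on $(0,\infty)$, and let $Q=\sum_jt_jF_j/\sum_jt_j$. Then $Q$ has no atoms, and $Q(x_1=1)$ has positive variance.

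We use a standard invariance of this process (see Ruzmaikina and Aizenman, 2005). For evidence $B=\{x_S=e\}$, the mapping theorem shows that the pairs $(t_jF_j(B),F_j)$ with $F_j(B)>0$ form a Poisson process with intensity $t^{-3/2}dt\otimes\sqrt{F(B)}\Pr(dF)$. Its marks are independent and identically distributed, and independent of its points. Consequently
\[
\E\,Q(A\mid B)=\frac{\E[\sqrt{F(B)}\,F(A\mid B)]}{\E\sqrt{F(B)}}
=\frac{\int\kappa^{|S|}P_\theta(B)P_\theta(A\mid B)\,d\nu}{\int\kappa^{|S|}P_\theta(B)\,d\nu}=P(A\mid B).
\]
So $Q$ is unbiased, although by Theorem \ref{variance} it is not unbiased in crowds.

\subsection*{Proof of Theorem \ref{lone}}

Draw worlds independently from $Q$, and let $Y_1,Y_2,\dots$ be the distinct ones, in order of appearance. We count any term that involves a missing $Y_k$ as zero. Given $Q$ with $Q(B)>0$, the first $Y_k$ in $B$ has distribution $Q(\cdot\mid B)$. So for a simple function $\phi$ the assumption gives
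\begin{equation}\label{first}
\E\,\phi(\text{first $Y_k$ in $B$})=\Pr(Q(B)>0)\int\phi\,dP(\cdot\mid B).
\end{equation}
If $P(B)=0$, then $Q(B)=0$ almost surely, and we read both sides as zero.

Let $g:\Omega\to[0,1)$ and $\psi:\Omega\to\mathbb R$ depend on finitely many cues, with $\int\psi\,dP=0$, and put $\phi=\psi/(1-g)$. For large $N$, form a random event $B_N$ by including each cylinder on the first $N$ cues independently with probability $1-g$, and independently of everything else. As $P$ has no atoms, the largest probability of such a cylinder tends to zero. Hence, in probability, $P(B_N)\to\int(1-g)\,dP>0$ and $\int_{B_N}\phi\,dP\to0$. The right side of \eqref{first}, averaged over $B_N$, therefore tends to zero.

For each $k$, the worlds $Y_1,\dots,Y_k$ eventually lie in different cylinders, and the limiting chance that they all exist and miss $B_N$ is at most $(\max g)^k$. Passing to the limit on the left gives
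\[
\sum_{k\ge1}\E\Big[\psi(Y_k)\prod_{j<k}g(Y_j)\Big]=0.
\]
Replace $g$ by $tg$ for $0\le t\le1$. The left side is a power series in $t$, so each of its terms vanishes. Now take $g=(1+s\psi)/2$ for small $s$, and differentiate the $k$th term at $s=0$. We find $\E[\psi(Y_k)\sum_{j<k}\psi(Y_j)]=0$ for all $k$, and so
\[
\E\Big(\sum_{j\le k}\psi(Y_j)\Big)^2\le k\max\psi^2.
\]
Thus $k^{-1}\sum_{j\le k}\psi(Y_j)\to0$ in probability.

Suppose the atomless part $Q_0$ of $Q$ has mass $w_0>0$. Among the first $n$ draws, $(w_0+o(1))n$ are not atoms, and these are all distinct, while the number of distinct atoms is $o(n)$. So the same average tends almost surely to $\int\psi\,dQ_0/w_0$ on this event. Therefore $\int\psi\,dQ_0=0$ almost surely. Taking $\psi=1_A-P(A)$ for each cylinder $A$ gives $Q_0=w_0P$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

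Aldous, D. J. (1977). Limit theorems for subsequences of arbitrarily-dependent sequences of random variables. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 40, 59--82.

Beygelzimer, A., Langford, J. and Pennock, D. (2012). Learning performance of prediction markets with Kelly bettors. arXiv:1201.6655.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Annals of Statistics} 1, 353--355.

Bobecka, K. and Weso\l owski, J. (2007). The Dirichlet distribution and process through neutralities. \emph{Journal of Theoretical Probability} 20, 295--308.

Costello, F. and Watts, P. (2014). Surprisingly rational: Probability theory plus noise explains biases in judgment. \emph{Psychological Review} 121, 463--480.

de Finetti, B. (1937). La pr\'evision: ses lois logiques, ses sources subjectives. \emph{Annales de l'Institut Henri Poincar\'e} 7, 1--68.

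Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Annals of Statistics} 7, 269--281.

El-Dakkak, O. and Peccati, G. (2008). Hoeffding decompositions and urn sequences. \emph{Annals of Probability} 36, 2280--2310.

Faisal, A. A., Selen, L. P. J. and Wolpert, D. M. (2008). Noise in the nervous system. \emph{Nature Reviews Neuroscience} 9, 292--303.

Falmagne, J.-C. (1978). A representation theorem for finite random scale systems. \emph{Journal of Mathematical Psychology} 18, 52--72.

Geiger, D. and Heckerman, D. (1997). A characterization of the Dirichlet distribution through global and local parameter independence. \emph{Annals of Statistics} 25, 1344--1369.

Genest, C. and Zidek, J. V. (1986). Combining probability distributions: A critique and an annotated bibliography. \emph{Statistical Science} 1, 114--135.

Gold, J. I. and Shadlen, M. N. (2002). Banburismus and the brain. \emph{Neuron} 36, 299--308.

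Hansen, B. and Pitman, J. (2000). Prediction rules for exchangeable sequences related to species sampling. \emph{Statistics and Probability Letters} 46, 251--256.

Kallenberg, O. (2005). \emph{Probabilistic Symmetries and Invariance Principles}. Springer.

Lancaster, H. O. (1975). Joint probability distributions in the Meixner classes. \emph{Journal of the Royal Statistical Society B} 37, 434--443.

Nash, U. W. (2018). Fair odds for noisy probabilities. arXiv:1811.12516.

Pitman, J. (1996). Some developments of the Blackwell--MacQueen urn scheme. In \emph{Statistics, Probability and Game Theory}, 245--267. Institute of Mathematical Statistics.

Ruzmaikina, A. and Aizenman, M. (2005). Characterization of invariant measures at the leading edge for competing particle systems. \emph{Annals of Probability} 33, 82--113.

Sanborn, A. N. and Chater, N. (2016). Bayesian brains without probabilities. \emph{Trends in Cognitive Sciences} 20, 883--893.

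Vul, E. and Pashler, H. (2008). Measuring the crowd within. \emph{Psychological Science} 19, 645--647.

Zabell, S. L. (1982). W. E. Johnson's ``sufficientness'' postulate. \emph{Annals of Statistics} 10, 1090--1099.

Zhu, J.-Q., Sanborn, A. N. and Chater, N. (2020). The Bayesian sampler. \emph{Psychological Review} 127, 719--748.

\endgroup
\end{document}
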